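# Topological System Identification Is Exponentially Hard at Every Fixed Level of Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible stable linear system belongs to one of two topological classes. Least squares finds the class from one noisy trajectory, with an error decay rate that does not deteriorate with the state dimension $n$. We ask how much nonlinearity this fact tolerates. We consider contractions $x\mapsto\theta h(x)$ driven by standard Gaussian noise, where $\theta$ is a matrix with smallest singular value bounded below and $h$ is a diffeomorphism of distortion at most $\kappa$. These systems fall into the same two classes. For every fixed $\kappa>1$, we prove that $e^{\Theta(n)}$ observations are necessary and sufficient to learn the class in the worst case. The lower bound holds for all adaptive inputs up to a doubly exponential amplitude. For recorded white noise inputs we also locate the onset of hardness: if $\kappa=1+\beta/\log n$, then $O(n)$ observations suffice for $\beta<\pi$, while no polynomial number suffices for $\beta>\pi$.

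## I. Introduction

This paper concerns the nonlinear system
$$x_{t+1}=f(x_t)+u_t+w_t,\qquad x_0=0,\tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t$ and independent disturbances $w_t\sim\mathcal N(0,I_n)$. The unknown time-one map $f$ is a contracting diffeomorphism that fixes the origin. We want to infer its topological class from one trajectory of length $T$. This class is a single bit, the sign of $\det Df$. In one dimension it separates a damper from a spring.

Two natural estimators of this bit are the signs of the determinants of
$$\widehat\theta_T=\widehat{\mathrm{Cov}}(x_{t+1},x_t)\,\widehat{\mathrm{Cov}}(x_t,x_t)^{-1},\qquad \widehat\theta^{\,\mathrm{iv}}_T=\rho^{-2}\,\widehat{\mathrm{Cov}}(x_{t+1},u_{t-1}),\tag{2}$$
where $\widehat{\mathrm{Cov}}$ is the centered empirical covariance over $t=1,\dots,T-1$. The first is least squares with an intercept. The second uses a white noise input of amplitude $\rho$ as an instrument.

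For $f(x)=\theta x$ and $u_t=0$, Jongeneel, Sutter and Kuhn [1] proved that least squares misses the class with a probability that decays, at every moderate deviations speed, at a rate of at least $\sigma_{\min}(\theta)^2/2$. This bound does not involve $n$. They also remark that their results carry over to nonlinear systems.

There is good reason to hope for a dimension-free nonlinear theory. A nonlinear map is hard to estimate uniformly because it can be modified in a region that the data never visit. No local modification changes the orientation of a diffeomorphism, since $\det Df$ has the same sign at every state. We show that the hope nevertheless fails, even for maps whose Jacobian is everywhere within one percent of a fixed multiple of an orthogonal matrix.

**Related work.** Finite sample bounds are available for linear systems [2], [3] and for nonparametric prediction [4]. The projection of [5] turns an invertible estimate into a stable matrix of the same orientation. Lower bounds that are exponential in $n$ are known for poorly excited linear systems [6], and they arise from localized perturbations in nonlinear control [7]. Neither mechanism is available here.

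Our geometric tools descend from John's work on maps of small strain [8]. The sharp planar rotation bound is due to Gutlyanskiĭ and Martio [9]. Kalton [10] showed that an $\varepsilon$-quasi-isometry of the unit ball is within $O(\varepsilon\log n)$ of an isometry, and examples of Matoušková [11] show that the logarithm is needed. Slow twists, and the orientation of near-isometries on finite sets, are studied by Damelin and Fefferman [12]. Without a distortion bound, orientation is not preserved under $L^p$ approximation [13]. The device of storing one coordinate in the others appears in the Sobolev homeomorphisms of Hencl and Vejnar [14]. Moving a reflection along an orthonormal sequence is familiar from the topology of the linear group of Hilbert space [15]. Our main construction is a nonlinear, finite-dimensional version of that idea with distortion close to one.

**Contributions.** We study maps $f=\theta\circ h$ with $\sigma_{\min}(\theta)\ge\sigma$, Lipschitz constant at most $L$, and $h$ of distortion at most $\kappa$. The constants $0<\sigma<L<1$ are fixed, and $\kappa=1$ is the linear case.

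1. For fixed $\kappa>1$, no experiment with $e^{cn}$ steps and inputs bounded by $\exp(e^{cn})$ identifies the class reliably (Theorem III.1).
2. For fixed $\kappa>1$ and no inputs, $e^{Cn}$ steps suffice. The optimal worst-case error decays exponentially in $T$, at a rate $e^{-\Theta(n)}$ (Theorem III.4).
3. If also $\|D^2f\|\le1$ and the inputs are polynomially bounded, more than $\exp(n^p)$ steps are still needed for every $p<1$ (Theorem III.5).
4. For $\kappa=1+\beta/\log n$ and white noise inputs, the sample size jumps from $O(n)$ to $\exp(n^{\Omega(1)})$ at $\beta=\pi$. Without inputs the same lower bound holds, and least squares succeeds for $\beta<2\arccos L$ (Theorem III.6).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear map, and $\mathrm{TV}$ for total variation distance. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, never depend on $n$ or $T$. The symbol $o(1)$ refers to $n\to\infty$.

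## II. Preliminaries

We fix the model in § II-A. The estimates of § II-B are used only in Theorem III.6, and those of § II-C only in Theorems III.5 and III.6.

### A. Topological equivalence of nonlinear contractions

**Definition II.1 (Topological equivalence).** We write $f\overset{t}{\sim}g$ if $g\circ\Phi=\Phi\circ f$ for some homeomorphism $\Phi$ of $\mathbb R^n$. The orientation $\mathrm{or}(f)$ of a diffeomorphism is the sign of $\det Df$.

**Definition II.2 (Model class).** A $C^1$ map $h:\mathbb R^n\to\mathbb R^n$ is a *$\kappa$-isometry* if all singular values of $Dh(x)$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$ for every $x$. The class $\mathcal F_n(\kappa)$ consists of the $L$-Lipschitz maps $f=\theta\circ h$, where $\sigma_{\min}(\theta)\ge\sigma$ and $h$ is a $\kappa$-isometry with $h(0)=0$.

By Hadamard's global inverse function theorem, a $\kappa$-isometry is a diffeomorphism of $\mathbb R^n$. Both it and its inverse are $\sqrt\kappa$-Lipschitz.

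**Lemma II.3 (Two classes).** *Two contracting $C^1$ diffeomorphisms of $\mathbb R^n$ that fix the origin are topologically equivalent if and only if their orientations agree.*

*Proof.* The Hartman–Grobman theorem gives a local conjugacy $\Phi$ between $f$ and $A=Df(0)$. The formula $\Phi(x)=A^{-k}\Phi(f^k(x))$, with $k$ large, extends it to a global conjugacy. Invertible stable matrices are classified by orientation [16]. ∎

An *experiment* is a possibly randomized rule that chooses $u_t$ from the data observed up to time $t$. We write $\mathbb P_f$ for the law of the states and inputs up to time $T$. A *classifier* maps these data to $\pm1$, and it errs if its output differs from $\mathrm{or}(f)$. If two laws, or two mixtures of laws, come from opposite classes and are $\varepsilon$-close in total variation, then the two error probabilities add up to at least $1-\varepsilon$.

### B. Rotation under near-isometries

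The next estimate is in the line of [8]–[10]. We include a proof because we need its leading constant uniformly in $n$.

**Lemma II.4 (Rotation of chords).** *Let $h$ be a $\kappa$-isometry with $\delta=\frac12\log\kappa>0$ sufficiently small. For any $x$, any unit vector $v$ and $0<r<R$, the angle between $h(x+rv)-h(x)$ and $h(x+Rv)-h(x)$ is at most*
$$(1+C\delta^{1/4})\log\kappa\,\log(R/r)+C\delta^{3/4}.$$

*Proof.* Put $H(y)=h(x+y)-h(x)$. Polarization gives
$$\langle H(y),H(y')\rangle=\langle y,y'\rangle+O(\delta)(|y|^2+|y'|^2).\tag{3}$$
It follows that for $|s|,|s'|\le2$,
$$H(sy+s'y')=sH(y)+s'H(y')+O(\delta)(|y|+|y'|).\tag{4}$$
Indeed, by surjectivity some $H(y'')$ has length $|y|+|y'|$ and points along the error in (4). Pair the error with $H(y'')$ and apply (3).

Let $w\perp v$ be a unit vector, and define
$$g_t(\vartheta)=e^tH\big(e^{-t}(v\cos\vartheta+w\sin\vartheta)\big),\qquad a_t=g_t(0),\qquad b_t=g_t(\pi/2).$$
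Separate the first Fourier harmonics by writing $g_t=p_t\cos\vartheta+q_t\sin\vartheta+\varrho_t(\vartheta)$. By (4), $p_t=a_t+O(\delta)$, $q_t=b_t+O(\delta)$ and $\varrho_t=O(\delta)$. Also by (4), these vectors change by $O(\delta)$ when $t$ changes by at most one.

Let $m=\lceil\delta^{-1/4}\rceil$, $\tau=1/m$ and $t'=t+\tau$. The point with polar coordinates $(e^{-t},\vartheta)$ has the same squared distance $2e^{-t-t'}(\cosh\tau-\cos\tau)$ from the two points $(e^{-t'},\vartheta\pm\tau)$. Average the squared distances of the images over $\vartheta$ and subtract. This gives
$$\big|\mathrm{avg}_\vartheta\langle g_t(\vartheta),g_{t'}(\vartheta+\tau)-g_{t'}(\vartheta-\tau)\rangle\big|\le2\sinh(2\delta)(\cosh\tau-\cos\tau).$$
By orthogonality of harmonics, the average equals $\sin\tau\,(\langle p_t,q_{t'}\rangle-\langle q_t,p_{t'}\rangle)+O(\delta^2)$. Hence
$$|\langle p_t,q_{t'}-q_t\rangle-\langle q_t,p_{t'}-p_t\rangle|\le4\delta\tau+O(\delta\tau^3+\delta^2m).$$
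For $0\le t\le m$, replacing the first arguments by $p_0$ and $q_0$ costs $O(\delta^2m)$. Sum over the $m^2$ steps from $0$ to $m$. With $\Delta a=a_m-a_0$ and $\Delta b=b_m-b_0$, we obtain
$$|\langle a_0,\Delta b\rangle-\langle b_0,\Delta a\rangle|\le4\delta m+O(\delta).$$

By (3), each pair $a_t,b_t$ is orthonormal up to $O(\delta)$. Since $\Delta a$ and $\Delta b$ are $O(\delta m)$, both $\langle a_0,\Delta a\rangle$ and $\langle a_0,\Delta b\rangle+\langle b_0,\Delta a\rangle$ are $O(\delta)$. Thus $|\langle b_0,\Delta a\rangle|\le2\delta m+O(\delta)$.

If $\Delta a\ne0$, choose $w$ so that $H^{-1}(\Delta a/|\Delta a|)=sv+s'w$. Then $s^2+s'^2=1+O(\delta)$, and (4) gives $\Delta a/|\Delta a|=sa_0+s'b_0+O(\delta)$. Therefore $|\Delta a|\le2\delta m+O(\delta)$, and the same bound holds for the angle between $a_0$ and $a_m$. By rescaling it holds on every $t$-interval of length $m$. Add these bounds. An incomplete final interval contributes $O(\delta m)$. ∎

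**Lemma II.5 (Mean Jacobian).** *Fix $\beta\in(0,\pi)$, and let $h$ be a $(1+\beta/\log n)$-isometry. Let $X=Y+W$, where $W\sim\mathcal N(0,I_n)$ is independent of $Y$ and $\mathbb E|X|^2\le Cn$. Then $M=\mathbb E\,Dh(X)$ satisfies $\sigma_{\min}(M)\ge\cos(\beta/2)-o(1)$, uniformly in $h$ and $X$. For large $n$, $\mathrm{or}(M)=\mathrm{or}(h)$.*

*Proof.* Take $R=\sqrt n\log n$, $r=1/\log n$ and a unit vector $v$. Let $a$ be the unit vector along $h(Rv)-h(0)$. If $|x|\le\sqrt{n\log n}$, then $h(x+Rv)-h(x)$ makes an angle $o(1)$ with $a$. Lemma II.4 then gives
$$\langle a,h(x+rv)-h(x)\rangle/r\ge\cos(\beta/2)-o(1).$$
The left side is bounded, and $|X|\le\sqrt{n\log n}$ with probability $1-o(1)$. Hence
$$\frac1r\int_0^r\langle a,\mathbb E\,Dh(X+sv)\,v\rangle\,ds\ge\cos(\beta/2)-o(1).$$
The laws of $X+sv$ and $X$ are $s$-close in total variation, so $|Mv|\ge\cos(\beta/2)-o(1)$.

The same argument applies to $x\mapsto h(tx)/t$. Thus $t\mapsto\mathbb E\,Dh(tX)$, $t\in[0,1]$, is a path of invertible matrices from $Dh(0)$ to $M$. ∎

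### C. Gaussian fields

Fix $b\ge1$, and let $n/3\le d\le n$. Let $Z,Z'$ be independent smooth centered Gaussian fields on $\mathbb R^d$ with covariance $e^{-|y-y'|^2/2}$. Obtain $\widetilde Z,\widetilde Z'$ by multiplying them by a fixed smooth function of $|y|/n^b$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For $1\le\Lambda\le\Lambda'$ define
$$\varphi(y)=\frac{\Lambda}{\sqrt d}\widetilde Z(y/\Lambda),\qquad\chi(y)=\frac{\Lambda}{\sqrt d}\widetilde Z'(y/\Lambda').\tag{5}$$
The *jet* $J(y)=(Z(y/\Lambda),Z'(y/\Lambda'),(\nabla Z)(y/\Lambda))$ is a standard Gaussian vector in $\mathbb R^{d+2}$. For $|y|\le n^b$ it equals $\sqrt d\,(\varphi/\Lambda,\chi/\Lambda,\nabla\varphi)(y)$.

**Lemma II.6 (Regularity and fresh jets).**

*(i) For large $n$, with probability at least $1-e^{-n}$ we have on all of $\mathbb R^d$*
$$\|D^j\varphi\|\le\Lambda^{1-j}\log n,\qquad\|D^j\chi\|\le\Lambda\Lambda'^{-j}\log n,\qquad j=1,2,3.\tag{6}$$

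*(ii) Fix $p,\varepsilon>0$, and let $\Lambda'^2\le n^{1-p-\varepsilon}$ and $T\le\exp(n^p)$. Let $y_0=0$ and*
$$y_{t+1}=\Psi_t(J_0,\dots,J_t,w_0,\dots,w_{t-1},\Xi)+w_t,$$
*where the $w_t\sim\mathcal N(0,I_d)$, the auxiliary variable $\Xi$ and the fields are independent. Compare the choice $J_t=J(y_t)$ with the choice of fresh jets, meaning independent standard Gaussian vectors $J_t$. The two laws of $(\Xi,(w_t,J_t)_{t\le T})$ are $o(1)$-close in total variation, uniformly over measurable $\Psi_t$.*

*Proof.* (i) For $j\le3$, consider the process $D^jZ(y)[v,\dots,v]$ indexed by $|y|\le2n^b$ and $|v|=1$. The spectral measure of $Z$ is standard Gaussian. Hence this process has bounded variance and $L^2$ increments at most $C(|y-y'|+|v-v'|)$. Dudley's bound and Gaussian concentration [17] show that its supremum is $O(\sqrt{d\log n})$ with probability at least $1-e^{-2n}$. Polarization, the product rule and scaling give (6).

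(ii) With fresh jets, all $|J_t|\le n$ and all pairwise distances $|y_t-y_s|$ are at least $\sqrt d/2$, except with probability $CT^2e^{-cn}=o(1)$. Here we use that $w_t$ falls in any given ball of radius $\sqrt d/2$ with probability at most $e^{-cn}$.

Jets at points this far apart have cross-covariance of norm at most
$$\gamma_n=Ce^{-d/(16\Lambda'^2)}\le Ce^{-n^{p+\varepsilon}/48}.$$
Condition on $\Xi$ and the noise. Each $y_t$ is then a function of the earlier jets, so the usual Gaussian conditioning formula applies to $J(y_t)$. On the histories just described, its conditional mean is $O(nT^{3/2}\gamma_n)$ and its conditional covariance is $I+O(T^2\gamma_n^2)$. It can therefore be coupled to a fresh jet with failure probability $O(nT^2\gamma_n)$. The sum over $t\le T$ is $o(1)$. ∎

## III. Main results

Our first theorem says that the orientation of a contraction can be reversed without any observable effect for an exponentially long time.

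**Theorem III.1 (No short experiment reveals the class).** *For every $\kappa>1$ there is $c>0$ such that, for all large $n$, there is a random smooth orientation-reversing $\kappa$-isometry $h$ with $h(0)=0$ and the following property. For every contraction $g$ with $g(0)=0$, and every experiment with $T\le e^{cn}$ and $|u_t|\le\exp(e^{cn})$,*
$$\mathbb E_h\,\mathrm{TV}(\mathbb P_g,\mathbb P_{g\circ h})\le e^{-cn}.$$
*In particular, every classifier based on such an experiment has worst-case error at least $\frac12(1-e^{-cn})$ on $\mathcal F_n(\kappa)$.*

The proof rests on a feature of high dimension. A function $\varphi$ can have gradient of length about one and Hessian of norm at most $1/\ell$, and yet satisfy $|\varphi|\ll\ell$ outside an exponentially small fraction of space. Where this holds, $x\mapsto x-2\varphi\nabla\varphi$ is nearly a reflection in the curved mirror $\{\varphi=0\}$, and it moves points very little.

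We start with a flat mirror. Close to it, we slowly turn the direction of reflection toward a more finely curved mirror, and then we repeat. Only two mirrors are active at any point, so the distortion does not accumulate.

**Lemma III.2 (Cascade of reflections).** *For every $\kappa>1$ there are $q,\lambda\in(0,1)$ and $K>0$, independent of $n$ and $k$, with the following property. Let $\ell_j=q^j\ell_0$. Let $\varphi_0$ be the first coordinate, and let $\varphi_1,\dots,\varphi_k$ be smooth functions with $\nabla\varphi_{j-1}\perp\nabla\varphi_j$ and $\|D^2\varphi_j\|\le1/\ell_j$ everywhere. Put $e_j=|\nabla\varphi_j|^2-1$. Then there is a smooth orientation-reversing $\kappa$-isometry $h$ that equals $x-2\varphi_k\nabla\varphi_k$ at every point where*
$$|\varphi_j|\le\lambda\ell_j\quad\text{and}\quad|e_j|\le\lambda\qquad\text{for }j=0,\dots,k.\tag{7}$$
*If also $\|D^3\varphi_j\|\le1/\ell_j^2$ for all $j$, then $\|D^2h\|\le K/\ell_k$.*

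*Proof.* Let $\eta\in(0,1/4)$ be small. Since $\int_0 dt/t$ diverges, there are $\mu\in(0,\eta^2)$ and a smooth nonincreasing function $\zeta$ such that
$$\zeta=\pi/2\text{ on }[0,\mu],\qquad\zeta=0\text{ on }[\eta^2,\infty),\qquad|t\zeta'(t)|\le\eta.$$
Let $\omega$ be a smooth function with values in $[0,1]$ that vanishes on $[0,\mu/2]$ and equals one on $[\mu,\infty)$. Set $Q_0=0$, and for $j=1,\dots,k$ define
$$V_j=\Big(\frac{\varphi_{j-1}}{\ell_j},\frac{\varphi_j}{\ell_j},e_{j-1},e_j,\omega(Q_{j-1})\Big),\qquad Q_j=|V_j|^2,\qquad\alpha_j=\zeta(Q_j).$$

We claim that $\|DV_j\|\le5/\ell_j$ on $\{Q_j\le1\}$ if $q$ is small. On this set $|\nabla\varphi_{j-1}|,|\nabla\varphi_j|\le\sqrt2$, so the squared gradients of the first four entries sum to at most $20/\ell_j^2$. The gradient of the fifth entry vanishes unless $Q_{j-1}\le\mu$. By induction it is then at most $10q\sup|\omega'|/\ell_j\le1/\ell_j$. This proves the claim, and it yields
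$$\ell_j\sqrt{Q_j}\,|\nabla\alpha_j|\le10\eta.\tag{8}$$

Put $\alpha_0=\pi/2$, $\alpha_{k+1}=0$ and $c_j=\sin\alpha_j\cos\alpha_{j+1}$. Define
$$\psi=\sum_{j=0}^kc_j\varphi_j,\qquad v=\sum_{j=0}^kc_j\nabla\varphi_j,\qquad h(x)=x-2\psi(x)v(x).$$
Fix $x$, and let $j$ be the last index with $\alpha_j(x)>0$. All later angles vanish at $x$ together with their derivatives. If $j=0$, then $Dh(x)$ is a coordinate reflection and $D^2h(x)=0$.

If $j\ge1$, then $Q_j(x)<\eta^2$, which forces $Q_{j-1}(x)<\mu$. By induction, all earlier angles equal $\pi/2$ near $x$. To compute derivatives at $x$ we may therefore write
$$\psi=\cos\alpha_j\,\varphi_{j-1}+\sin\alpha_j\,\varphi_j,\qquad v=\cos\alpha_j\,\nabla\varphi_{j-1}+\sin\alpha_j\,\nabla\varphi_j.$$
Here $(\varphi_{j-1}^2+\varphi_j^2)^{1/2}\le\ell_j\sqrt{Q_j}\le\eta\ell_j$ and $|e_{j-1}|,|e_j|\le\eta$. The orthogonality of the two gradients, the Hessian bounds and (8) now give
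$$|v|^2=1+O(\eta),\qquad\nabla\psi=v+O(\eta),\qquad\|\psi\,Dv\|=O(\eta),$$
with absolute constants. Hence $Dh=I-2vv^{\mathsf T}/|v|^2+O(\eta)$. For $\eta$ small in terms of $\kappa$, the map $h$ is an orientation-reversing $\kappa$-isometry.

Choose $\lambda$ with $4\lambda^2/q^2\le\mu/2$. Under (7), induction gives $Q_j\le\mu/2$ for all $j$. Then $c_k=1$ and the other coefficients vanish, as required.

Finally, assume the third derivative bounds. The induction used for $DV_j$ also gives $\|D^2V_j\|\le C/\ell_j^2$ on $\{Q_j\le1\}$, provided $q$ was chosen small in terms of $\omega''$ as well. At the point $x$ above we then have $\|D^i\alpha_j\|,\|D^iv\|=O(\ell_j^{-i})$ and $\|D^i\psi\|=O(\ell_j^{1-i})$ for $i\le2$, with constants depending on $\kappa$. The product rule gives $\|D^2h\|\le K/\ell_k$. ∎

**Proposition III.3 (An invisible reflection).** *For every $\kappa>1$ there are $c_0,C_0>0$ such that, for all $n\ge3$ and $R\ge2$, some random smooth orientation-reversing $\kappa$-isometry $h_0$ satisfies*
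$$\mathbb P\big(|h_0(x)-x|>1/R\big)\le C_0\,e^{-c_0n}\log R\qquad\text{for every fixed }|x|\le R.$$

*Proof.* Let $d=\lfloor(n-1)/2\rfloor$, and let $I_1,I_2,\dots$ alternate between two disjoint $d$-element subsets of $\{2,\dots,n\}$. Take $\ell_0=R/\lambda$ and the least $k$ with $\ell_k\le1/(3R)$. Then $k=O(\log R)$. With independent uniform phases $\vartheta_{ij}$, set
$$\varphi_j(x)=\frac{2\ell_j}{d}\sum_{i\in I_j}\sin\Theta_{ij},\qquad\Theta_{ij}=\sqrt{d/2}\;\frac{x^{(i)}}{\ell_j}+\vartheta_{ij},$$
where $x^{(i)}$ is the $i$th coordinate. Consecutive gradients are orthogonal, $\|D^2\varphi_j\|\le1/\ell_j$, and $e_j=d^{-1}\sum_{i\in I_j}\cos2\Theta_{ij}$.

Let $h_0$ be given by Lemma III.2. For fixed $|x|\le R$, condition (7) holds for $j=0$. By Hoeffding's inequality it fails for some $j\ge1$ with probability at most $4ke^{-\lambda^2d/8}$. When (7) holds, $|h_0(x)-x|=2|\varphi_k||\nabla\varphi_k|\le3\ell_k\le1/R$. ∎

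*Proof of Theorem III.1.* Decreasing $\kappa$, we may assume $\sigma\sqrt\kappa\le L$. Take $c=c_0/4$, $R=\exp(3e^{cn})$ and $h=h_0-h_0(0)$.

Run the experiment on $g$, independently of $h_0$. Since $|x_t|\le\sum_{s<t}(|u_s|+|w_s|)$, Markov's inequality shows that all states lie in the ball of radius $R$, except with probability $\exp(-e^{cn})$. By Proposition III.3, all of them, including $x_0=0$, satisfy $|h_0(x_t)-x_t|\le1/R$, except with further probability $O(e^{-2cn})$.

Now couple this run step by step with a run on $g\circ h$. While the histories agree, use the same input. On the event just described, the conditional means of the next states differ by at most $2/R$. The next states can therefore be made equal with failure probability at most $1/R$. Thus
$$\mathbb E_h\,\mathrm{TV}(\mathbb P_g,\mathbb P_{g\circ h})\le\exp(-e^{cn})+O(e^{-2cn})+T/R\le e^{-cn}$$
for large $n$. For $g(x)=\sigma x$, the maps $g$ and $g\circ h$ lie in $\mathcal F_n(\kappa)$ and have opposite orientations. This gives the last assertion. ∎

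The next theorem shows that exponentially many observations also suffice, even without inputs. It determines the order of the optimal decay rate, which is the nonlinear counterpart of the rate in [1].

**Theorem III.4 (Optimal probability of misclassification).** *Fix $\kappa>1$, and let $u_t=0$. Let $\mathcal E_T$ be the infimum over classifiers of the worst-case error on $\mathcal F_n(\kappa)$. There are $c,C>0$ such that for all large $n$ and all $T$,*
$$\tfrac14\exp(-Te^{-cn})\le\mathcal E_T\le\exp(Cn-Te^{-Cn}).$$
*The upper bound holds for every $n$.*

*Proof.* For the lower bound, again assume $\sigma\sqrt\kappa\le L$. Let $g(x)=\sigma x$ and $h=h_0-h_0(0)$, now with $R=e^n$. Under $\mathbb P_g$, each $x_t$ is centered Gaussian with covariance at most $(1-\sigma^2)^{-1}I$. We always have $|h(x)-x|\le(1+\sqrt\kappa)|x|$. Proposition III.3 therefore gives
$$\mathbb E_h\mathbb E_g|h(x_t)-x_t|^2\le4R^{-2}+Cn^2e^{-c_0n}+C\,\mathbb E_g\big[|x_t|^2\mathbf 1_{|x_t|>R}\big]\le e^{-cn}.$$
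Hence some realization of $h$ has relative entropy
$$\mathrm{KL}(\mathbb P_g\|\mathbb P_{g\circ h})=\frac{\sigma^2}2\sum_{t<T}\mathbb E_g|h(x_t)-x_t|^2\le Te^{-cn}.$$
By the Bretagnolle–Huber inequality, the two error probabilities add up to at least $\frac12e^{-\mathrm{KL}}$.

For the upper bound, put $\delta=\sigma/(10\sqrt\kappa)$. Let $\{p_i\}$ be a $\delta\sqrt n$-net of the sphere of radius $\sqrt n$, with at most $(3/\delta)^n$ points. Every $f\in\mathcal F_n(\kappa)$ satisfies $|f|\ge10\delta\sqrt n$ on this sphere. By homotopy invariance of the degree, two members of opposite orientation differ by at least $10\delta\sqrt n$ somewhere on the sphere, and hence by at least $8\delta\sqrt n$ at some $p_i$. It thus suffices to estimate every $f(p_i)$ to within $2\delta\sqrt n$.

Let $B_i$ be the ball of radius $\delta\sqrt n$ around $p_i$. We may assume $T\ge8$. With probability at least $1-e^{-T}$,
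$$\sum_{t\le T}|x_t|^2\le(1-L)^{-2}\sum_{t<T}|w_t|^2\le CnT.$$
In that case at least $T/2$ of the times $t\le T-2$ have $|x_t|\le C\sqrt n$. After each such time the next state lies in $B_i$ with conditional probability at least $\pi_n=e^{-Cn}$. Indeed, $B_i$ has volume at least $(c\delta)^n$, and the conditional density on it is at least $e^{-Cn}$. By Chernoff's bound, $B_i$ is visited at least $k=\lceil\pi_nT/4\rceil$ times before time $T$, except with further probability $e^{-\pi_nT/16}$.

Estimate $f(p_i)$ by the mean of the states that follow the first $k$ visits. The variation of $f$ on $B_i$ contributes an error of at most $\delta\sqrt n$. Visit times are stopping times, so the mean of the $k$ disturbances is $\mathcal N(0,I/k)$. Its norm exceeds $\delta\sqrt n$ with probability at most $2^{n/2}e^{-\delta^2nk/4}$. A union bound over $i$ completes the proof. ∎

The maps in Theorem III.1 oscillate on very fine scales. Ruling this out changes little.

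**Theorem III.5 (Smooth systems).** *Fix $\kappa>1$, $p\in(0,1)$ and $b\ge1$. Consider any experiment with $T\le\exp(n^p)$ and $|u_t|\le n^b$. Every classifier has worst-case error at least $\frac12-o(1)$ over the smooth $f\in\mathcal F_n(\kappa)$ with $\|D^2f\|\le1$. This remains true if each $w_t$ is revealed after step $t$.*

*Proof.* Assume $\sigma\sqrt\kappa\le L$. Let $\varepsilon=(1-p)/7$, $R=n^{b+1}$ and $\ell_k=n^\varepsilon$. Take the least $k$ with $\ell_0=q^{-k}\ell_k\ge R/\lambda$, so that $k=O(\log n)$.

Let $\varphi_1,\dots,\varphi_k$ be independent fields of the form (5), with cutoff exponent $b+1$. The field $\varphi_j$ depends on the coordinates in $I_j$ and has length scale $\ell_j\log n$. Write $\Lambda=\ell_k\log n$, and let $\chi$ be the companion of $\varphi_k$ in (5) with $\Lambda'=n^{3\varepsilon}$.

With probability $1-o(1)$, all these fields obey (6). Lemma III.2 then gives an orientation-reversing $\kappa$-isometry $h_-$ with $\|D^2h_-\|=o(1)$.

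Fix a smooth compactly supported function $\tau$ with $\tau(t)=t$ on $[-1,1]$. Put $s=\Lambda/\log^2n$ and
$$h_+(x)=x-2s\,\tau(\chi/s)\,\nabla\varphi_k.$$
By (6),
$$\|Dh_+-I\|=O\big((\Lambda/\Lambda')\log^2n+1/\log n\big)=o(1),$$
and likewise $\|D^2h_+\|=o(1)$. The maps $f_\pm=\sigma(h_\pm-h_\pm(0))$ thus lie in the stated class and have opposite orientations.

Call $x$ regular if $|x|\le R$, $|\chi(x)|\le s$ and (7) holds. At regular points,
$$h_-=x-2\varphi_k\nabla\varphi_k,\qquad h_+=x-2\chi\nabla\varphi_k.$$
Until the first irregular state, the trajectory therefore obeys
$$x_{t+1}=\sigma x_t-\frac{2\sigma\Lambda}{d}(A_tG_t-A_0G_0)+u_t+w_t.\tag{9}$$
Here $G_t$ is the gradient part of the jet of $(\varphi_k,\chi)$ at $x_t$. The scalar $A_t$ is the first entry of that jet for $f_-$ and the second entry for $f_+$.

Apply Lemma II.6(ii) to (9), placing $\varphi_1,\dots,\varphi_{k-1}$, the other noise coordinates and the randomness of the experiment in $\Xi$. At a cost $o(1)$ we may use fresh jets. Then both signs give the same joint law of states, inputs and disturbances.

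With fresh jets, all states are $O(n^b)$ with probability $1-o(1)$, and the trajectory is independent of $\varphi_1,\dots,\varphi_{k-1}$. Gaussian tail bounds show that the remaining regularity conditions fail at some state with probability at most $CkT\exp(-cn/\log^4n)=o(1)$. The two mixtures of data laws are therefore $o(1)$-close. Conditioning on (6) changes each of them by $o(1)$. ∎

We finally let $\kappa$ tend to one and find where the linear theory stops.

**Theorem III.6 (Onset of hardness).** *Let $\kappa=1+\beta/\log n$ with $\beta>0$ fixed. Let the inputs be independent $\mathcal N(0,\rho^2I_n)$ vectors with $0\le\rho\le1$.*

*(i) Let $f=\theta\circ h\in\mathcal F_n(\kappa)$, and define*
$$\begin{aligned}\widehat M&=\widehat\theta_T^{\,\mathrm{iv}},&\Gamma&=\rho\,\sigma_{\min}(\theta)\cos(\beta/2)&&\text{if }\rho>0\text{ and }\beta<\pi,\\ \widehat M&=\widehat\theta_T,&\Gamma&=\sigma_{\min}(\theta)\cos(\beta/2+\arcsin L)&&\text{if }\rho=0\text{ and }\beta<2\arccos L.\end{aligned}$$
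*In either case, for $n\ge n_0(\beta,L)$ and $T\ge n+2$,*
$$\mathbb P_f\big(\mathrm{or}(\widehat M)\ne\mathrm{or}(f)\big)\le\exp(Cn-c\,\Gamma^2T),$$
*where $c,C$ depend only on $L$.*

*(ii) Let $\beta>\pi$, fix $0<p<\frac12(1-\pi/\beta)$, and let $T\le\exp(n^p)$. Every classifier has worst-case error at least $\frac12-o(1)$ over the smooth $f\in\mathcal F_n(\kappa)$ with $\|D^2f\|\le1$, even if the disturbances are revealed.*

*Proof of (i).* Let $\tilde x_t$, $t\in\mathbb Z$, be the stationary solution driven by the same noise and inputs. Put $X=\tilde x_1$ and $M=\mathbb E\,Dh(X)$. Since $\mathbb E|X|^2\le2n/(1-L^2)$, Lemma II.5 applies.

If $\rho>0$, set $z_t=u_{t-1}/\rho$. Gaussian integration by parts gives $S:=\mathrm{Cov}(\tilde x_{t+1},z_t)=\rho\theta M$.

If $\rho=0$, set $z_t=\tilde x_t$ and define $S$ in the same way. Write $X=Y+w_0$, $\Sigma=\mathrm{Cov}(X)=I+\mathrm{Cov}(Y)$ and $N(x)=h(x)-Mx$. Since $\mathrm{Cov}(N(X),w_0)=\mathbb E\,DN(X)=0$, we have
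$$S=\theta(M+B)\Sigma,\qquad B=\mathrm{Cov}(N(X),Y)\,\Sigma^{-1}.$$
The derivative of $X$ with respect to $w_{-j}$ has norm at most $L^j$. The Gaussian Poincaré inequality thus gives $\mathrm{Var}\,F(X)\le(1-L^2)^{-1}\mathbb E|\nabla F(X)|^2$ for Lipschitz $F$. Consequently,
$$\|\mathrm{Cov}(N(X))\|\le\frac{\kappa-\sigma_{\min}(M)^2}{1-L^2},\qquad\|\mathrm{Cov}(Y)^{1/2}\Sigma^{-1}\|^2\le\|I-\Sigma^{-1}\|\le L^2.$$
By Cauchy–Schwarz, $\|B\|\le L\sin(\beta/2)/\sqrt{1-L^2}+o(1)$. Therefore
$$\sigma_{\min}(M)-\|B\|\ge\frac{\cos(\beta/2+\arcsin L)}{\sqrt{1-L^2}}-o(1).$$
In both cases, $\mathrm{or}(S)=\mathrm{or}(f)$ and $\sigma_{\min}(S)\ge\Gamma/2$ for large $n$.

Let $\widehat S$ be the empirical version of $S$ computed from the observed trajectory. It has the same orientation as $\widehat M$, so it remains to bound $\|\widehat S-S\|$.

Put $m=T-1$. For unit vectors $a,b$, let $y,z\in\mathbb R^m$ be the sequences $\langle a,\tilde x_{t+1}\rangle$ and $\langle b,z_t\rangle$ with their empirical means subtracted. They have mean zero and are $O(1)$-Lipschitz functions of the underlying standard Gaussian sequence. The Poincaré inequality gives
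$$\mathbb E|y\pm z|^2=O(m),\qquad\mathbb E\langle y,z\rangle=m\,a^{\mathsf T}Sb+O(1).$$
Let $m^{-1/2}\le\varepsilon\le1$. By Gaussian concentration, $|y\pm z|$ is within $O(\varepsilon\sqrt m)$ of its root mean square, except with probability $2e^{-c\varepsilon^2m}$.

Since $|x_t-\tilde x_t|\le L^t|\tilde x_0|$, passing to the observed trajectory changes these norms by $O(|\tilde x_0|)$. This is $O(\varepsilon\sqrt m)$, except with probability $e^{Cn-c\varepsilon^2m}$. Polarization and a union bound over $\frac14$-nets for $a$ and $b$ give $\|\widehat S-S\|\le C\varepsilon$ with probability at least $1-e^{Cn-c\varepsilon^2m}$. Take $\varepsilon$ to be a small multiple of $\Gamma$. If that value is below $m^{-1/2}$, the asserted bound is trivial. ∎

*Proof of (ii).* Choose $\gamma>\pi/(2\beta)$ and $\varepsilon>0$ with $2p+2\gamma+11\varepsilon\le1$. Write $x=(\xi,y)\in\mathbb R\times\mathbb R^d$ with $d=n-1$. Take the fields (5) with $b=1$ and
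$$s=n^{p/2+\varepsilon},\qquad\Lambda=sn^{\gamma+2\varepsilon},\qquad\Lambda'=\Lambda n^{2\varepsilon}.$$
Then $\Lambda'^2\le n^{1-p-\varepsilon}$. Define
$$z=(\xi,\varphi)^{\mathsf T},\qquad E=\big(n^\varepsilon\chi,\ \Lambda n^{-\varepsilon}(|\nabla\varphi|^2-1)\big)^{\mathsf T},\qquad r=(|z|^2+|E|^2)^{1/2}.$$
Let $U=(Dz)^{\mathsf T}$. Its columns $(1,0)$ and $(0,\nabla\varphi)$ are orthogonal.

Since $\gamma\beta>\pi/2$, there is a smooth function $\zeta$ that equals $\pi/2$ on $(-\infty,0]$ and $0$ on $[\gamma,\infty)$, with $\beta':=\sup|\zeta'|<\beta$. Put $\alpha(r)=\zeta(\log(r/s)/\log n)$, so that $|r\alpha'(r)|\le\beta'/\log n$. With $R_\alpha$ the planar rotation by $\alpha$, set
$$h(x)=x+U\Delta,\qquad\Delta=(R_\alpha-I)z+\chi\sin\alpha\,(-1,1)^{\mathsf T}.$$

*Distortion.* Assume (6). Where $r>sn^\gamma$, the map $h$ is the identity. Elsewhere $r\le\Lambda n^{-2\varepsilon}$, and
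$$\big||\nabla\varphi|^2-1\big|\le n^{-\varepsilon},\qquad|\chi|\le n^{-\varepsilon}r,\qquad\|DE\|+|\nabla\chi|+r\|D^2\varphi\|=O(n^{-\varepsilon}\log^2n).$$
Let $\bar U$ be $U$ with normalized columns. Using $\nabla r=(Uz+(DE)^{\mathsf T}E)/r$, we obtain
$$Dh=\big(I+\bar U(R_\alpha-I)\bar U^{\mathsf T}\big)\Big(I+\frac{\alpha'(r)}r(\bar UR_{\pi/2}z)(\bar Uz)^{\mathsf T}\Big)+O(n^{-\varepsilon/2}).$$
The first factor is a rotation. The second is a shear between two orthogonal directions, of size at most $\beta'/\log n$. Its singular values differ from one by at most $(\beta'/2+o(1))/\log n$. Since $\beta'<\beta$, the map $h$ is an orientation-preserving $\kappa$-isometry for large $n$.

On the same region, $D(z,E)=O(1)$ and $D^2(z,E)=O(\log^2n/\Lambda)$. The angle $\alpha$ varies only where $r\ge s$, and there $D^i\alpha=O(r^{-i})$ for $i=1,2$. Hence $\Delta=O(r)$, $D\Delta=O(1)$ and $D^2\Delta=O(1/s)$. Together with (6), this gives $\|D^2h\|=O(1/s)$. The maps
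$$f_\pm=\sigma\,\mathrm{diag}(\pm1,1,\dots,1)\,(h-h(0))$$
therefore lie in the stated class and have opposite orientations.

*Indistinguishability.* Where $r\le s$, we have
$$h(\xi,y)=\big(-(\varphi+\chi),\ y+(\xi-(\varphi-\chi))\nabla\varphi\big).\tag{10}$$
Run the two systems with $h$ replaced by the right side of (10), expressed through the jet. By Lemma II.6(ii) we may use fresh jets at a cost $o(1)$.

The substitution $(\varphi,\chi)\mapsto(-\chi,-\varphi)$ preserves the law of a fresh jet. It changes the sign of the first component of (10) and leaves the second unchanged. Applied at all times, including $t=0$, it exchanges the two systems. They thus have the same joint law of states, inputs and disturbances.

It remains to justify the use of (10). Put $\nu=sn^{-\varepsilon/2}$, and note that $Te^{-c\nu^2}=o(1)$. With fresh jets, the following hold at all times with probability $1-o(1)$:

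- the two scalar entries of the jet and the first coordinate of $u_t+w_t$ are at most $\nu$ in absolute value;
- the gradient part of the jet has norm within $\nu$ of $\sqrt d$;
- $|u_t+w_t|=O(\sqrt n)$.

Since $\Lambda/\sqrt d\le n^{-2\varepsilon}$, it follows that $|\xi_t|=O(\nu)$ and $|y_{t+1}|\le\sigma|y_t|+O(\sqrt n)$. Thus $|y_t|\le n$, so the cutoff in (5) is inactive, and $r(x_t)=O(\nu)\le s$. Formula (10) therefore holds along the whole trajectory with probability $1-o(1)$. The two mixtures are $o(1)$-close, also after conditioning on (6). ∎

### A. Implications of the main results

*1) Qualitative identification can be harder than prediction.* In the proof of Theorem III.4, the linear map $\sigma x$ approximates the nonlinear map $\sigma h$ with mean square error $e^{-cn}$ along the linear system's trajectory, yet it has the wrong class. A feedback controller is a special experiment. Theorem III.1 therefore also shows that a topological mismatch need not affect closed-loop behavior for exponentially many steps.

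*2) The range of the linear theory.* In the cases covered by Theorem III.6(i), the decay rate is still proportional to $\sigma_{\min}(\theta)^2$, and the nonlinearity costs only a squared cosine. Whenever the orientation of $\widehat M$ is correct, the projection of [5] turns it into a stable linear model that is topologically equivalent to $f$, by Lemma II.3.

*3) Identifying subsystems separately.* The advice in [1] to treat subsystems individually now brings an exponential gain. Suppose that $f$ is a product of maps on known coordinate blocks of dimension at most $k$, each in the model class. Orientations multiply, so by Theorem III.4 a trajectory of length $e^{O(k)}\log n$ suffices.

*4) What remains open.* For $\rho=0$, we locate the threshold only within $[2\arccos L,\pi]$, an interval that shrinks to $\pi$ as $L\to0$. We do not determine the threshold for adaptively designed inputs, or the best exponent $p$ in Theorem III.6(ii).

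## IV. Example

Take $n$ uncoupled dampers, $g(x)=x/2$, and let $\kappa=1.01$. For large $n$, Theorem III.1 gives a random smooth system $f=h/2$ whose Jacobian has all singular values in $[0.497,0.503]$ at every state. By Lemma II.3,
$$f\overset{t}{\sim}\mathrm{diag}(-\tfrac12,\tfrac12,\dots,\tfrac12),$$
so one damper has become a spring. No experiment within the limits of that theorem distinguishes $f$ from $g$ with advantage above $e^{-cn}$.

Now let $\sigma=0.5$, $L=0.6$ and $\kappa=1+\beta/\log n$. Least squares finds the class from $O(n)$ observations without inputs if $\beta\le1.85$. A recorded white noise input of any fixed amplitude $\rho\in(0,1]$ extends this range to all $\beta<\pi$. For $\beta>\pi$, no method succeeds on polynomially many such observations. These statements are asymptotic in $n$. The constants in our constructions are poor, and we make no claim about the dimension at which the effects become visible in simulations.
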